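\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fM}{\mathfrak{M}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title[Almost sure zero-free neighborhoods]{Almost sure zero-free neighborhoods around the unit circle for Kac polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass[2020]{Primary 30C15, 60F15; Secondary 60G55, 11C08}
\keywords{Zeros of random polynomials; Zero-one laws; Small ball probability; Least common denominator}

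\begin{abstract}
Let $W_n(z)=\sum_{j<n}\xi_jz^j$, $n\geq1$, be built from a single sequence of independent, identically distributed real coefficients with zero mean and finite positive variance. We ask for how many degrees a root enters a prescribed neighborhood of the unit circle. Let $d_n$ be the distance from the circle to the roots of $W_n$, discarding those within $n^{-3/2}$ of the eight roots of unity of order $1,2,3,4$ or $6$. For an arbitrary sequence $\psi_n\geq0$ we prove that, almost surely, the inequality $d_n\leq\psi_nn^{-2}$ has finitely many solutions if $\sum\psi_n<\infty$, and $(1+o(1))\sum_{n\leq x}(1-e^{-\psi_n/6})$ solutions $n\leq x$ otherwise. Thus the critical almost sure width is $n^{-3}(\log n)^{-1}$. For integer coefficients only the eight points themselves have to be discarded, and each of them is a root infinitely often. If the coefficients have no atom at zero, consecutive terms of the sequence $n^2d_n$ are asymptotically independent.
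\end{abstract}
\maketitle

\section{Introduction}

A recorded signal grows one sample at a time, and each new sample moves the zeros of its $z$-transform. The phase of the transform is unstable whenever a zero is close to the unit circle. It is therefore natural to look for a neighborhood of the circle which stays free of zeros as the recording goes on, and to ask how often a given neighborhood is invaded. We answer both questions when the signal is white noise.

Let $\xi_0,\xi_1,\ldots$ be independent and identically distributed (iid) real random variables such that
\begin{equation}\label{H}\tag{\bf H}
\E[\xi_0]=0\quad\text{and}\quad 0<\sigma^2:=\E[\xi_0^2]<\infty .
\end{equation}
The associated Kac polynomials are
\[
W_n(z)=\sum_{j=0}^{n-1}\xi_jz^j,\qquad n\geq1 .
\]
We write $\cE=\{\pm1,\pm i,e^{\pm i\pi/3},e^{\pm2i\pi/3}\}$. These are exactly the roots of unity $\zeta$ for which $\Z[\zeta]$ is discrete in $\C$.

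Ibragimov and Zaporozhets \cite{IZ} proved that the roots of $W_n$ cluster almost surely at the unit circle if and only if $\E[\log(1+|\xi_0|)]<\infty$. Shepp and Vanderbei \cite{SV} predicted that the closest root lies at distance of order $n^{-2}$, and Konyagin and Schlag \cite{KS} obtained the corresponding lower bound for Gaussian coefficients and for random signs. Under \eqref{H}, Barrera and Manrique \cite{BM} showed that the annulus $||z|-1|\leq tn^{-2}(\log n)^{-3}$ contains a root with probability $O((\log n)^{-1/2})$.

Michelen and Sahasrabudhe \cite{MS} then proved, for Gaussian coefficients, that $n^2$ times the distance from the roots to the circle converges in law to the exponential distribution of mean $6$. Cook, Nguyen, Yakir and Zeitouni \cite{CNYZ} extended this to sub-Gaussian coefficients, building on the study of the minimum modulus in \cite{YZ,CN}. These results at the scale $n^{-2}$ concern one degree at a time, and their error terms are not summable.

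Almost sure results for the whole sequence $(W_n)$ are known at coarser scales. For Gaussian or bounded symmetric coefficients, Kawada \cite{Kaw} recently found the almost sure radial distribution of the roots at the scale $n^{-1}$. For random signs, the same paper bounds the number of roots on the circle almost surely by $O(n^{1/2}(\log n)^{1+\epsilon})$.

Here we treat the whole sequence at the scale $n^{-2}$ and below. Some roots near $\cE$ must be set aside, so we put
\[
d_n:=\inf\big\{\,||z|-1|:\ W_n(z)=0,\ z\notin D_n\big\},
\]
where the sets $D_n$ are chosen in any one of the following ways.
\begin{enumerate}
\item[(D1)] $D_n=\{z:\operatorname{dist}(z,\cE)\leq n^{-3/2}\}$, with no further assumption on $\xi_0$.
\item[(D2)] $D_n=\cE$, provided that $\xi_0$ is integer-valued.
\item[(D3)] $D_n=\emptyset$, provided that $\limsup_{|u|\to\infty}|\E[e^{iu\xi_0}]|<1$ (Cram\'er's condition).
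\end{enumerate}

Our main result says that $n^2d_n$ falls below any given sequence as often as iid exponential variables would.

\begin{theorem}\label{thm:main}
Assume \eqref{H} and one of {\rm(D1)}, {\rm(D2)}, {\rm(D3)}. Let $(\psi_n)$ be any deterministic sequence of nonnegative numbers.
\begin{enumerate}
\item If $\sum_n\psi_n<\infty$, then almost surely $d_n>\psi_nn^{-2}$ for all large $n$.
\item If $\sum_n\psi_n=\infty$, then almost surely, as $x\to\infty$,
\[
\#\{n\leq x:\ d_n\leq\psi_nn^{-2}\}=(1+o(1))\sum_{n\leq x}\big(1-e^{-\psi_n/6}\big).
\]
\end{enumerate}
\end{theorem}

Although $W_{n+1}$ and $W_n$ differ by a single term, that term moves a typical root by about $n^{-3/2}$, which is much more than $n^{-2}$. This suggests the next statement.

\begin{theorem}\label{thm:ind}
Under the assumptions of Theorem \ref{thm:main}, suppose also that $\PP(\xi_0=0)=0$. Then, for each fixed $k$, the vector $n^2(d_n,d_{n+1},\ldots,d_{n+k})$ converges in law to a vector of independent exponential variables of mean $6$.
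\end{theorem}

\begin{remark}
~
\begin{enumerate}
\item Let $\epsilon>0$. Almost surely, for all large $n$, the annulus
\[
||z|-1|\leq n^{-3}(\log n)^{-1-\epsilon}
\]
contains no root of $W_n$ outside $D_n$. For $\epsilon=0$ it contains such a root for $(\frac16+o(1))\log\log x$ of the degrees $n\leq x$. For the annulus of \cite{BM}, the number of such degrees is $(\frac t6+o(1))x(\log x)^{-3}$.
\item Taking $\psi_n$ constant, we see that the empirical distribution of $(n^2d_n)_{n\leq x}$ converges almost surely to the exponential law. Thus the limit law of \cite{MS,CNYZ} can be read from one realization of the coefficients, with ordinary averages.
\item In case (D2) no point of $\cE$ can be omitted. If $\zeta\in\cE$ has order $q$, then $(W_{ql}(\zeta))_{l\geq1}$ is a centered random walk with finite variance on a lattice of rank at most two. It vanishes infinitely often by the Chung--Fuchs theorem \cite{CF}. By Theorem \ref{thm:main}, only finitely many $W_n$ have any other root on the circle.
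\item Theorem \ref{thm:main} has the form of the theorems of Khintchine and Schmidt \cite{Sch} in Diophantine approximation, and it requires no monotonicity of $\psi_n$. The extra assumption in Theorem \ref{thm:ind} is needed because $W_{n+1}=W_n$ when $\xi_n=0$.
\end{enumerate}
\end{remark}

Section \ref{sec:outline} reduces both theorems to four lemmas, which are proved in Section \ref{sec:proof}. Appendix \ref{app} contains the arithmetic estimates.

\section{Outline of the proof}\label{sec:outline}

We need to estimate the probability of $\{d_n\leq\psi_nn^{-2}\}$ with a summable additive error, and to show that these events are almost uncorrelated, even for neighboring degrees. As in \cite{KS,BM,CN,CNYZ}, we separate the points near roots of unity of small order from the others.

The small ball estimates rest on lower bounds for the distance from a trigonometric vector to the integer lattice. This is the quantity behind the least common denominator of Rudelson and Vershynin \cite{RV}, which was applied to this problem in \cite{BM}. The correlations are computed with the Kac--Rice formula, used in \cite{MS} for a single Gaussian polynomial. Near the diagonal we use divided differences, as in \cite{AL}.

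We write $\|x\|$ for the distance from $x$ to $\Z$, and $\mathrm e(x)=e^{2\pi ix}$. We use Esseen's inequality \cite{Ess}: for a random vector $S$ in $\R^d$,
\[
\sup_x\PP(|S-x|\leq\varepsilon)\leq C_d\,\varepsilon^d\int_{|u|\leq1/\varepsilon}|\E[\mathrm e(u\cdot S)]|\,du .
\]

\subsection*{Freezing the large coefficients}
Under \eqref{H} alone the central limit theorem has no rate. We recover one by conditioning.

Choose $M$ so that the event $\{|\xi_0|,|\xi_1|\leq M/2,\ |\xi_0-\xi_1|\geq1/M\}$ has positive probability. Let $B_j=j^{1/2}(\log j)^{-2}$, and choose $j_*$ so that $B_j$ is increasing and at least $M$ for $j\geq j_*$. Call $j$ \emph{frozen} if $j<j_*$ or $|\xi_j|>B_j$.

We condition on the frozen indices and on their coefficients. \emph{From now on $\PP$ and $\E$ refer to this conditional law.} The remaining $\xi_j$ are independent, and $\xi_j$ has the original law conditioned on $|\xi_j|\leq B_j$. Put
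\[
\mu_j=\E[\xi_j],\qquad \eta_j=\xi_j-\mu_j,\qquad f_n(z)=\sum_{j<n}\mu_jz^j .
\]
Almost every outcome of the conditioning has the following properties.
\begin{enumerate}
\item[(F1)] There are $O(\log^5n)$ frozen indices below $n$. With finitely many exceptions, frozen indices $i<j$ satisfy $j-i\geq j^{3/4}$.
\item[(F2)] We have $\sum_{j<n}\mu_j^2=o(n)$, and the indices which are not frozen contribute $O(\log^5n)$ to this sum. Moreover, $\sum_{j<n}|\mu_j|=O(n^{1/2}\log^3n)$.
\item[(F3)] The variances $\E[\eta_j^2]$ tend to $\sigma^2$ along the indices which are not frozen, and their total variation on $[0,n)$ is $O(\log^5n)$.
\end{enumerate}
Indeed, the strong law for $\xi_j^2$ leaves room for $O(\log^4n)$ frozen indices in $[n,2n)$. An index $j$ is frozen with probability $O(j^{-1}\log^4j)$, so the Borel--Cantelli lemma completes (F1). For (F2), apply the strong law to $\xi_j^2\mathbf 1_{\{|\xi_j|>B\}}$ with $B$ large, note that $|\mu_j|\leq C/B_j$ if $j$ is not frozen, and use the Cauchy--Schwarz inequality. Finally, (F3) holds because the truncated moments of orders $0,1,2$ have bounded variation in the truncation level.

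We fix such an outcome and allow constants to depend on it. Symmetrization and the choice of $M$ give, for real numbers $a_j$ and any set $S$ of indices which are not frozen,
\begin{equation}\label{eq:cf}
\prod_{j\in S}|\E[\mathrm e(a_j\eta_j)]|\leq\exp\Big(-c\inf_{1/M\leq y\leq M}\sum_{j\in S}\|ya_j\|^2\Big).
\end{equation}
This remains true if some $\eta_j$ are replaced by Gaussian variables of the same variance.

\subsection*{Decomposition of the annulus}
In all the lemmas we assume that
\begin{equation}\label{eq:psi}
n^{-2}\leq\psi_n\leq K
\end{equation}
for a constant $K$, and we put $A_n=\{d_n\leq\psi_nn^{-2}\}$. Let $N$ be a large integer, called the \emph{scale}, and let $\lambda=\lfloor\log^2N\rfloor$. We write $X\lesssim Y$ if $X\leq\lambda^CY$ for a constant $C$. The \emph{major arcs} are
\[
\fM_N=\{\theta:\ |\theta-2\pi p/q|<\lambda^{24}/N\text{ for some integers }p\text{ and }1\leq q\leq\lambda^3\}.
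\]
A point $z$ is \emph{regular} at scale $N$ if $||z|-1|\leq1/N$ and $\arg z\in[0,\pi]\setminus\fM_N$.

Place in $[0,\pi]$ as many closed intervals of length $N^{-1/2}$ as possible, separated by gaps of length $N^{-3/4}$, and remove $\fM_N$ from each. The resulting sets $\Gamma_i$ are the \emph{cells}. They cover $[0,\pi]$ up to a set of measure $O(N^{-1/4})$. For $n\in[N,2N)$ define
\[
\Omega_{n,i}=\{z:\ ||z|-1|\leq\psi_nn^{-2},\ \arg z\in\Gamma_i\},\qquad
F_n(z)=W_n(z)+\kappa\sum_{j<n}g_jz^j .
\]
Here $\kappa=e^{-2\lambda}$, and the $g_j$ are new independent standard Gaussian variables, chosen independently for different scales. Let $I_{n,i}$ be the number of roots of $F_n$ in $\Omega_{n,i}$. For a fixed integer $r\geq1$ put
\[
J_{n,i}=\min(I_{n,i},1),\qquad Z_n=\sum_iJ_{n,i},\qquad Y_n=\binom{Z_n}{r}.
\]

\begin{lemma}\label{lem:A}
For $n\in[N,2N)$, the probability that $W_n$ has a root $z\notin D_n$ with $||z|-1|\leq\psi_nn^{-2}$ and $\arg z\in\fM_N$ is $\lesssim\psi_nN^{-3/8}+N^{-5/4}$.
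\end{lemma}

\begin{lemma}\label{lem:B}
For $n\in[N,2N)$ we have $\PP(A_n\triangle\{Z_n\geq1\})\lesssim\psi_nN^{-1/4}+N^{-5/4}$.
\end{lemma}

\begin{lemma}\label{lem:C}
There are numbers $0\leq p_{n,i}\lesssim\psi_nN^{-1/2}$ with $\sum_ip_{n,i}=(1+o(1))\psi_n/6$ such that, for fixed $s$ and any $n_1,\ldots,n_s\in[N,2N)$,
\[
\sum_{i_1,\ldots,i_s\ \mathrm{distinct}}\Big|\E\Big[\prod_{l=1}^sJ_{n_l,i_l}\Big]-\prod_{l=1}^sp_{n_l,i_l}\Big|\leq\frac{C}{\log^2N}\prod_{l=1}^s\psi_{n_l}.
\]
\end{lemma}

\begin{lemma}\label{lem:D}
Let $n<m$ either both belong to the scale $N$, or belong to scales $N$ and $N'\geq4N$. Then
\[
\Cov(Y_n,Y_m)\leq C\frac{\psi_n\psi_m}{\log^2N}+C\frac{\psi_m}{(m-n)^{11/10}} .
\]
In the first case, if $m-n$ is bounded and the original coefficient law has no atom at zero, then also $\sum_i\E[J_{n,i}J_{m,i}]\to0$ as $N\to\infty$.
\end{lemma}

By Lemma \ref{lem:C},
\begin{equation}\label{eq:mean}
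\E[Y_n]=\sum_{|S|=r}\prod_{i\in S}p_{n,i}+O\Big(\frac{\psi_n}{\log^2N}\Big)=\frac{(\psi_n/6)^r}{r!}+o(\psi_n).
\end{equation}
Since this holds for every $r$, each moment of $Z_n$ is $O(\psi_n)$. In particular $\E[Y_n^2]=O(\psi_n)$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
It suffices to argue under the conditional law. Assume \eqref{eq:psi} first, and take the powers of two as scales. Lemma \ref{lem:B} and \eqref{eq:mean} give $\PP(A_n)\leq C\psi_n+Cn^{-6/5}$, so (1) follows from the Borel--Cantelli lemma.

Now suppose that $\Psi(x):=2+\sum_{n\leq x}\psi_n$ tends to infinity. Since $\Psi(n)=O(n)$,
\begin{equation}\label{eq:sum}
\sum_{n\geq2}\frac{\psi_n}{\Psi(n)\log^2n}\leq C\sum_{n\geq2}\frac{\psi_n}{\Psi(n)\log^2\Psi(n)}<\infty .
\end{equation}
By Lemma \ref{lem:B}, \eqref{eq:sum} and Kronecker's lemma, almost surely only $o(\Psi(x))$ of the events $A_n\triangle\{Z_n\geq1\}$ with $n\leq x$ occur.

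We ignore finitely many small $n$, and treat the even and the odd powers of two separately. Lemma \ref{lem:D} then yields
\[
\Var\Big(\sum_{n\leq x}Y_n\Big)\leq C\Psi(x)\Big(1+\sum_{2\leq n\leq x}\frac{\psi_n}{\log^2n}\Big).
\]
Given $\epsilon>0$, let $x_k$ be the first integer with $\Psi(x_k)\geq(1+\epsilon)^k$. Then $\sum_{k:x_k\geq n}1/\Psi(x_k)\leq C_\epsilon/\Psi(n)$. By \eqref{eq:sum}, the variances at the points $x_k$, divided by $\Psi(x_k)^2$, are summable. Hence, almost surely,
\[
\sum_{n\leq x}(Y_n-\E[Y_n])=o(\Psi(x))
\]
along $x=x_k$. As $Y_n\geq0$ and $\E[Y_n]\leq C\psi_n$, letting $\epsilon\to0$ extends this to all $x$.

By the Bonferroni inequalities, $\mathbf 1_{\{Z_n\geq1\}}$ lies between consecutive partial sums of $\sum_{r\geq1}(-1)^{r-1}\binom{Z_n}r$. Stopping after $r_0$ and $r_0+1$ terms and using \eqref{eq:mean}, we get
\[
\Big|\sum_{n\leq x}\mathbf 1_{\{Z_n\geq1\}}-\sum_{n\leq x}(1-e^{-\psi_n/6})\Big|\leq\Big(\frac{K^{r_0+1}}{r_0!}+o(1)\Big)\Psi(x).
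\]
The second sum is comparable to $\Psi(x)$, so letting $r_0\to\infty$ proves (2).

It remains to remove \eqref{eq:psi}. By (1) for the sequence $n^{-2}$, replacing $\psi_n$ with $\max(\psi_n,n^{-2})$ changes both the count and the sum by bounded amounts. This settles all bounded sequences. For an unbounded sequence, the count is at least the count for $\min(\psi_n,K)$. It is at most the count for $\psi_n\mathbf 1_{\{\psi_n\leq K\}}$ plus $\#\{n\leq x:\psi_n>K\}$. These bounds agree with the claimed asymptotics up to factors $(1-e^{-K/6})^{\pm1}$, and we let $K\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}]
Take $N=n$ and $\psi_{n+l}=x_l>0$ for $0\leq l\leq k$. Given $r_0,\ldots,r_k$, count the families of pairwise disjoint sets $S_0,\ldots,S_k$ with $|S_l|=r_l$ and $J_{n+l,i}=1$ for all $i\in S_l$. By Lemma \ref{lem:C}, the expected count tends to $\prod_l(x_l/6)^{r_l}/r_l!$.

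The count is at most $\prod_l\binom{Z_{n+l}}{r_l}$, with equality unless some cell is occupied at two different degrees. That event has vanishing probability by Lemma \ref{lem:D}, and the $Z_{n+l}$ have bounded moments. By the method of moments, the $Z_{n+l}$ converge jointly to independent Poisson variables of means $x_l/6$. Apply Lemma \ref{lem:B}, and then integrate over the frozen coefficients.
\end{proof}

\section{Proofs of the lemmas}\label{sec:proof}

\subsection{Estimates on the major arcs}

\begin{proof}[Proof of Lemma \ref{lem:A}]
There are at most $\lambda^6$ roots of unity of order at most $\lambda^3$, so we may fix one of them, $\zeta$, of order $q$. Put $\delta=\psi_nn^{-2}$, $t_*=N^{-5/8}$ and $\tau_*=t_*/N$. Let
\begin{equation}\label{eq:nu}
\nu=0\ \text{ if }\zeta\notin\cE,\qquad \nu=1\ \text{ if }q\in\{3,4,6\},\qquad \nu=2\ \text{ if }q\leq2 .
\end{equation}
Esseen's inequality, \eqref{eq:cf}, (F1) and Lemma \ref{lem:major} give
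\begin{equation}\label{eq:sb}
\PP\big(|W_n(\zeta e^{i\tau})|\leq\varepsilon\big)\lesssim\frac{\varepsilon^2}{Nt^{2\nu}}
\quad\text{if }\ t:=N|\tau|\in[t_*,2\lambda^{24}],\quad \varepsilon\geq N^{-5}.
\end{equation}

By (F2) and Bernstein's inequality for bounded summands, applied on a net of polynomial size, we have $|W_n|\lesssim N^{1/2}$ on the disc $|z|\leq1+2/N$, outside an event of probability $e^{-\lambda}$. We discard that event. By Cauchy's estimates and Newton's interpolation formula, if $z_1,\ldots,z_s$ are distinct roots of $W_n$ and $s\leq3$, then
\begin{equation}\label{eq:newton}
|W_n(z)|\lesssim N^{1/2}\prod_{l=1}^sN|z-z_l|,\qquad\text{provided that } |z|,|z_l|\leq1+1/N .
\end{equation}
Let $z_0$ be a root as in the statement, with $\arg z_0=\arg\zeta+\tau_0$ and $|\tau_0|<\lambda^{24}/N$.

\emph{Case 1: $|\tau_0|\geq2\tau_*$.} Let $|\tau-\tau_0|\leq\delta$. Then \eqref{eq:newton} gives $|W_n(\zeta e^{i\tau})|\lesssim N^{3/2}\delta$. If $q\leq2$, the additional root $\bar z_0$ improves this to $\lesssim N^{3/2}\delta t$. For a fixed $\tau$, the resulting inequality has probability $\lesssim\delta^2/\tau^2$ by \eqref{eq:sb}. Since it must hold on an interval of length $2\delta$, Markov's inequality shows that Case 1 has probability
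\[
\lesssim\frac1\delta\int_{\tau_*}^\infty\frac{\delta^2}{\tau^2}\,d\tau\leq\psi_nN^{-3/8}.
\]

\emph{Case 2: $|\tau_0|<2\tau_*$.} Now $|z_0-\zeta|\leq3\tau_*<n^{-3/2}$. By \eqref{eq:newton} and \eqref{eq:sb} at the point $\zeta e^{i\tau_*}$,
\begin{equation}\label{eq:cluster}
\PP\big(W_n\text{ has }\nu+1\text{ distinct roots within }3\tau_*\text{ of }\zeta\big)\lesssim t_*^2=N^{-5/4}.
\end{equation}
This settles $\zeta\notin\cE$, and so finishes the proof under (D1). From now on $\zeta\in\cE$.

Assume (D2). We have $W_n(\zeta)\in\Z[\zeta]$ and $|W_n(\zeta)|\lesssim N^{-1/8}$, so $W_n(\zeta)=0$. Since $z_0\neq\zeta$, the bound \eqref{eq:cluster} applies to the roots $\zeta,z_0$ when $\nu=1$. It applies to $\zeta,z_0,\bar z_0$ when $\nu=2$ and $z_0$ is not real.

If $\zeta=\pm1$ and $z_0$ is real, then $|z_0-\zeta|\leq\delta$, and hence $|W_n'(\zeta)|\lesssim N^{5/2}\delta\lesssim N^{1/2}$. It is therefore enough to show that $\PP(W_n(\zeta)=0,\,W_n'(\zeta)=x)\lesssim N^{-2}$ for every integer $x$. If $h\neq0$ is the difference of two atoms of the coefficient law, then $|\E[\mathrm e(a\xi_j)]|\leq e^{-c\|ha\|^2}$ for large $j$ which are not frozen. By Fourier inversion and periodicity, the probability is at most $e^{-c\lambda^6}$ plus the area of
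\[
\Big\{(\alpha,\beta)\in[-\tfrac12,\tfrac12]^2:\ \sum_{j<N}\|\alpha+\beta j\|^2\leq\lambda^6\Big\}.
\]
For a point of this set, there are $\lfloor N/\lambda^7\rfloor$ consecutive indices on which $\|\alpha+\beta j\|<1/4$. The nearest integer is constant on these indices, which gives $|\beta|\lesssim N^{-3/2}$, and then $|\alpha|\lesssim N^{-1/2}$. So the area is $\lesssim N^{-2}$, as required.

Assume (D3). For large $j$ which are not frozen we have $|\E[\mathrm e(a\xi_j)]|\leq e^{-c\min(a^2,1)}$. By Esseen's inequality, the sum of the coefficients in a residue class modulo $q$ lies in a given interval of length $\varepsilon\geq N^{-5}$ with probability $O(\varepsilon N^{-1/2})$. If $\nu=1$, then $|W_n(\zeta)|\lesssim t_*N^{1/2}$, and the two classes $0$ and $1$ show that this has probability $\lesssim t_*^2$. If $\nu=2$, we distinguish non-real and real $z_0$ in \eqref{eq:newton} and get $|W_n(\zeta)|\lesssim(t_*^2+N\delta)N^{1/2}$. This has probability $\lesssim N^{-5/4}+\psi_nN^{-1}$.
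\end{proof}

\subsection{Estimates at regular points}

A \emph{configuration} at scale $N$ is a list of a bounded number of distinct regular points $z_1,\ldots,z_s$, together with degrees $n_1,\ldots,n_s\in[N,2N)$. Any two of the arguments must differ by at least $N^{-3/4}$, with one possible exception: the pair $z_1,z_2$ may be closer if $n_1=n_2$. Write $F_n^\circ=F_n-f_n$, and denote divided differences by square brackets. The \emph{vector of the configuration} has the coordinates
\[
X_l=N^{-1/2}F^\circ_{n_l}(z_l),
\]
except that $X_2=N^{-3/2}F^\circ_{n_1}[z_1,z_2]$ when $|z_1-z_2|<1/N$.

A \emph{form} at scale $N$ is a sum $N^{-1/2}\sum_{j<2N}v_j(\eta_j+\kappa g_j)$ with bounded complex $v_j$. The $X_l$ are forms, and so are the normalized derivatives and divided differences of $F_n^\circ$ of bounded order, and their conjugates.

\begin{lemma}\label{lem:llt}
Let $X$ be the vector of a configuration at scale $N$, or the concatenation of the vectors of two configurations at scales $N$ and $N'\geq4N$. Let $\Pi$ be a product of a bounded number of forms at these scales. Then the covariance matrix of $X$ is bounded below, and the measure $\E[\Pi;X\in dx]$ has a continuous density $p_\Pi$ such that
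\[
|p_\Pi(x)|\leq C(1+|x|)^{-2},\qquad|p_\Pi(x)-p^G_\Pi(x)|\leq C(\log N)^{-2}.
\]
Here the superscript $G$ means that the $\eta_j$ are replaced by independent centered Gaussian variables with the same variances.
\end{lemma}

\begin{proof}
Consider one configuration first. For $u\in\C^s=\R^{2s}$ write $u\cdot X=\sum_ja_j(\eta_j+\kappa g_j)$. Then
\begin{equation}\label{eq:gram}
|a_j|\leq C|u|N^{-1/2},\qquad\sum_{N/2\leq j<N}a_j^2\geq c|u|^2 .
\end{equation}
For the second inequality, use $2(\re v)^2=|v|^2+\re(v^2)$. By summation by parts, the terms containing $(z_lz_{l'})^j$ contribute $O(\lambda^{-24}|u|^2)$. The terms containing $(z_l\bar z_{l'})^j$ for two separated points contribute $O(N^{-1/4}|u|^2)$.

This leaves the exceptional pair. Write $z_2/z_1=e^{\gamma/N}$ and $j=Ny$, and divide by $z_1^j$. Up to factors bounded above and below, we obtain the functions $1,e^{\gamma y}$ when $N|z_1-z_2|\geq1$, and $1,(e^{\gamma y}-1)/\gamma$ otherwise. On $[\frac12,1]$ they are uniformly linearly independent for bounded $\gamma$ by compactness. For large $|\gamma|$ the corresponding sequences are almost orthogonal, because $\re\gamma$ is bounded. This proves \eqref{eq:gram}.

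Lemma \ref{lem:minor} and \eqref{eq:gram} imply that, for any set $H$ of at most $\lambda^5$ indices,
\begin{equation}\label{eq:lcd}
\sum_{j\in[N/2,N)\setminus H}\|a_j\|^2\geq c\min(|u|^2,\lambda^6)\qquad\text{if }|u|\leq Me^{3\lambda}.
\end{equation}
The characteristic function of $X$ is a product over the variables $\eta_j$ and $g_j$. By \eqref{eq:cf}, \eqref{eq:gram} and \eqref{eq:lcd}, even after a bounded number of factors is deleted, its modulus is at most
\[
\Phi_N(u):=\exp\big(-c\min(|u|^2,\lambda^6)-c\kappa^2|u|^2\big).
\]
For $|u|>e^{3\lambda}$ the Gaussian factors alone give this bound. The integral of $(1+|u|)^C\Phi_N(u)$ is bounded uniformly in $N$.

For two configurations write the frequency as $(u,u')$. The indices in $[N'/2,N')$ involve only $u'$, and give the bound $\Phi_{N'}(u')$. On $[N/2,N)$, the contribution of $u'$ to the sequence $(a_j)$ has $\ell^2$ norm $O(|u'|)$. Hence \eqref{eq:lcd} persists, with a smaller $c$, when $|u'|^2\leq c_0\min(|u|^2,\lambda^6)$ for a small constant $c_0$. In the opposite case, $\Phi_{N'}(u')\leq\exp(-c\min(|u|^2,\lambda^6))$. After decreasing $c$, we obtain the bound $\Phi_N(u)\Phi_{N'}(u')$ in all cases. The same two ranges of indices, with \eqref{eq:gram}, bound the covariance matrix from below. From here on, $u$ denotes the whole frequency and $\Phi(u)$ the corresponding bound.

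Expand $\Pi$ into monomials in the independent variables $\eta_j,g_j$. In each term of $\E[\Pi\,\mathrm e(u\cdot X)]$, the variables absent from the monomial contribute at most $\Phi(u)$. A variable occurring once is centered, so it contributes at most a constant times the product of its coefficients in the form and in $u\cdot X$. These products sum to $O(|u|)$ by the Cauchy--Schwarz inequality. The contributions of a variable occurring at least twice sum to $O(1)$, since $|\eta_j|\leq2B_j$. Thus
\begin{equation}\label{eq:weighted}
|\E[\Pi\,\mathrm e(u\cdot X)]|\leq C(1+|u|)^C\Phi(u).
\end{equation}
Fourier inversion, applied to $\Pi$ and to $|X|^2\Pi$, proves the first inequality.

For the second we use Lindeberg's method, replacing the $\eta_j$ by Gaussian variables one at a time. Let $w_j=N^{-1/2}$ for $j<2N$, and $w_j=(N')^{-1/2}$ for the remaining indices, if any. The bound \eqref{eq:weighted} holds for all the intermediate sums, also with the $j$th variable removed. Hence, as a function of the value $y$ of that variable, the expectation over the other variables has third derivative at most
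\[
Cw_j^3(1+w_j|y|)^C(1+|u|)^C\Phi(u).
\]
The first two moments match, $w_j|\eta_j|$ is bounded, and $\sum_jw_j^3(1+\E[|\eta_j|^3])\leq C(\log N)^{-2}$. Taylor's formula and Fourier inversion finish the proof.
\end{proof}

We write $\E[\Pi\,\delta_0(X-x)]$ for $p_\Pi(x)$. The expected number of tuples $(z_1,\ldots,z_s)$ of distinct regular points in a given Borel set with $F_{n_l}(z_l)=0$ for all $l$ is the integral over that set of
\[
\rho(z_1,\ldots,z_s)=\E\Big[\prod_{l=1}^s|F_{n_l}'(z_l)|^2\,\delta_0(F_{n_l}(z_l))\Big].
\]
This is the Kac--Rice formula \cite[Theorem 6.2 and Proposition 6.5]{AW}, applied conditionally on the $\xi_j$ and then averaged. The conditional field is smooth and Gaussian, and it is nondegenerate at distinct points of the upper half-plane. Points belonging to different scales need not be distinct, since their Gaussian perturbations are independent.

The frozen coefficients enter through the weight $\omega_n(z)=1+N^{-3}|f_n'(z)|^2$. On every circle $|z|=R$ with $|R-1|\leq1/N$, and for every interval $I\subset[0,2\pi]$ of arguments,
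\begin{equation}\label{eq:omega}
\omega_n\lesssim1,\qquad\int_0^{2\pi}(\omega_n-1)\,d\theta=o(1),\qquad\int_I\omega_n\,d\theta\leq C|I|+N^{-7/10}.
\end{equation}
The first two statements follow from (F2) and Parseval's identity. In the third, the indices which are not frozen contribute $\lesssim1/N$. For the frozen ones we expand the square. The diagonal gives $O(|I|)$. By (F1) there are $\lesssim1$ other terms, each at most $C|\mu_i\mu_j|/(N|i-j|)\leq CN^{-3/4}$.

Let $\rho_n^G$ be the one-point function of $F_n$ when the $\eta_j$ are replaced by Gaussian variables. Consider one or two configurations without an exceptional pair, and let $N_l$ be the scale of $z_l$. Write $F'=(F^{\circ})'+f'$ and expand. Lemma \ref{lem:llt} gives
\begin{equation}\label{eq:upper}
\rho(z_1,\ldots,z_s)\leq C\prod_lN_l^2\omega_{n_l}(z_l),\qquad\rho_n^G\leq CN^2\omega_n .
\end{equation}
If, in addition, all the arguments differ by at least $N^{-3/4}$, then
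\begin{equation}\label{eq:factor}
\Big|\rho(z_1,\ldots,z_s)-\prod_l\rho^G_{n_l}(z_l)\Big|\leq\frac{C}{\log^2N}\prod_lN_l^2\omega_{n_l}(z_l).
\end{equation}
Indeed, Lemma \ref{lem:llt} reduces this to the Gaussian case. By (F3) and summation by parts, the covariances between normalized values or derivatives at different points are $\lesssim N^{-1/4}$. As long as the covariance of $X$ is bounded below, $p_\Pi^G(x)$ is a Lipschitz function of the joint covariance matrix, uniformly in $x$. So these covariances may be replaced by zero.

\begin{proof}[Proof of Lemma \ref{lem:B}]
Let $\Omega=\bigcup_i\Omega_{n,i}$, and let $\Omega'$ be the set of all regular points with $||z|-1|\leq\psi_nn^{-2}$. Both are finite unions of annular sectors, and their boundaries have a $\kappa$-net of $O(1/\kappa)$ regular points. Outside an event of probability $e^{-cN}$, we have $|F_n-W_n|\leq\kappa N^2$ and $|F_n'|\leq N^3$ on the disc $|z|\leq1+1/N$.

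By Lemma \ref{lem:llt}, the probability that $|F_n|\leq2\kappa N^3$ at some point of the net is $O(\kappa N^5)$. By Rouch\'e's theorem, outside an event of probability $O(e^{-\lambda})$, the polynomials $F_n$ and $W_n$ have equally many roots in $\Omega$, and also in $\Omega'$.

By \eqref{eq:omega} and \eqref{eq:upper}, the expected number of roots of $F_n$ in $\Omega'\setminus\Omega$ is $\lesssim\psi_nN^{-1/4}$. The set $\Omega'$ does not meet $D_n$, and both $D_n$ and the set of roots are symmetric under conjugation. Lemma \ref{lem:A} accounts for all the remaining roots.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:C}]
Let $p_{n,i}$ be the integral of $\rho_n^G$ over $\Omega_{n,i}$. Then $p_{n,i}\lesssim\psi_nN^{-1/2}$ by \eqref{eq:omega} and \eqref{eq:upper}.

Uniformly over regular $z$, the covariance of $\sigma^{-1}(n^{-1/2}F_n^\circ(z),\,n^{-3/2}z(F_n^\circ)'(z))$ tends to that of a circular complex Gaussian pair with variances $1$ and $1/3$ and covariance $1/2$. The first coordinate of that pair has density $1/\pi$ at zero, and the conditional variance of the second is $1/12$. Therefore
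\[
\rho_n^G(z)=n^2\Big(\frac1{12\pi}+o(1)+O(y+y^2)\Big),\qquad y=\frac{|f_n(z)|}{N^{1/2}}+\frac{|f_n'(z)|}{N^{3/2}} .
\]
By (F2), the mean of $y^2$ over each of the circles involved is $o(1)$. The area of $\bigcup_i\Omega_{n,i}$ is $(2\pi+o(1))\psi_nn^{-2}$. Hence $\sum_ip_{n,i}=(1+o(1))\psi_n/6$.

With $I$ in place of $J$, the asserted inequality follows by integrating \eqref{eq:factor} and using \eqref{eq:omega}. Next,
\[
0\leq\prod_lI_{n_l,i_l}-\prod_lJ_{n_l,i_l}\leq\sum_lI_{n_l,i_l}(I_{n_l,i_l}-1)\prod_{l'\neq l}I_{n_{l'},i_{l'}} .
\]
The right side counts configurations of $s+1$ roots, two of which, say $z_1$ and $z_2$, belong to the same polynomial $F$ and the same cell. We claim that their intensity is $\lesssim N^{2s+2}$. If $|z_1-z_2|\geq1/N$, this follows directly from Lemma \ref{lem:llt} and (F2). Otherwise, passing from $F(z_2)$ to $F[z_1,z_2]$ produces the Jacobian $|z_1-z_2|^{-2}$. It is cancelled by the identity
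\[
F'(z_1)=(z_1-z_2)F[z_1,z_1,z_2],
\]
which holds when $F(z_1)=F(z_2)=0$, and Lemma \ref{lem:llt} applies again.

Since a cell has length at most $N^{-1/2}$, the total error caused by replacing $I$ with $J$ is $\lesssim N^{-1/2}\prod_l\psi_{n_l}$.
\end{proof}

\subsection{Estimates for two degrees}

\begin{proof}[Proof of Lemma \ref{lem:D}]
We have
\begin{equation}\label{eq:YY}
Y_nY_m=\sum_{|S|=|S'|=r}\ \prod_{i\in S}J_{n,i}\prod_{i\in S'}J_{m,i}.
\end{equation}
Suppose first that the scales are different. Bound $J$ by $I$ and apply \eqref{eq:factor}. That estimate is unavailable only if a root of $F_n$ and a root of $F_m$ have arguments within $N^{-3/4}$ of each other. Such tuples contribute $\lesssim\psi_n\psi_mN^{-3/4}$. To see this, use \eqref{eq:upper}, integrate first over the roots of $F_n$ with $\omega_n\lesssim1$, and then over the roots of $F_m$ with the second statement of \eqref{eq:omega}. Comparison with \eqref{eq:mean} gives $\Cov(Y_n,Y_m)\leq C\psi_n\psi_m/\log^2N$.

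Now let $n,m\in[N,2N)$. By Lemma \ref{lem:C} and \eqref{eq:mean}, the terms of \eqref{eq:YY} with $S\cap S'=\emptyset$ have total expectation at most $\E[Y_n]\E[Y_m]+C\psi_n\psi_m/\log^2N$.

For the other terms put $k=m-n$ and $V=F_m-F_n$. The polynomial $V$ is independent of $F_n$. Let $V^\circ$ be its centered part. Then $N^{-3/2}(V^\circ)'(z)$ is a form, so all its moments are bounded. We have $J_{n,i}J_{m,i}\leq I_i'+I_i''$, where
\begin{align*}
I_i'&=\#\{(z,w)\in\Omega_{n,i}\times\Omega_{m,i}:\ F_n(z)=F_m(w)=0,\ |V(w)|>N^{-1/4}\},\\
I_i''&=\#\{w\in\Omega_{m,i}:\ F_m(w)=0,\ |V(w)|\leq N^{-1/4}\}.
\end{align*}
We use this for one cell $i\in S\cap S'$. For each other cell $i'\in S\cup S'$, we bound the corresponding factors by $I_{n,i'}+I_{m,i'}$. Each union $S\cup S'$ arises from a bounded number of pairs $(S,S')$. Thus it suffices to estimate the expectations of
\[
\Sigma'=\sum I'_i\prod_{l=1}^sI_{n_l,i_l},\qquad\Sigma''=\sum I''_i\prod_{l=1}^sI_{n_l,i_l},
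\]
where $0\leq s\leq2r-2$, each $n_l$ is $n$ or $m$, and the sums run over distinct $i,i_1,\ldots,i_s$. We condition on $V$. The equation $F_m(w)=0$ becomes $F_n(w)=-V(w)$, so the Kac--Rice formula and Lemma \ref{lem:llt} apply with all degrees equal to $n$.

\emph{The sum $\Sigma'$.} Here $z\neq w$, because $V(w)\neq0$. Put $y=N|z-w|$. If $y<1$, passing to the divided difference produces the Jacobian $y^{-2}$. On the other hand, the two equations force
\[
N^{-3/2}|F_n[z,w]|=\frac{|V(w)|}{yN^{1/2}}\geq\frac{N^{-3/4}}y,
\]
while $N^{-3/2}|f_n[z,w]|\lesssim1$. The decay of the density in Lemma \ref{lem:llt} therefore supplies a factor $\lesssim(1+N^{-3/4}/y)^{-2}$. After averaging over $V$, the intensity of the $s+2$ points is, for all $y$,
\[
\lesssim N^{2s+4}\big(1+(y+N^{-3/4})^{-2}\big).
\]
The integral of the last factor, as $\arg z$ runs over the cell of $w$, is $O(N^{-1/4})$. Hence $\E[\Sigma']\lesssim\psi_n\psi_mN^{-1/4}$.

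\emph{The sum $\Sigma''$.} Given $V$, the bound \eqref{eq:upper} holds with $\omega_m$ replaced by $\omega_m+N^{-3}|(V^\circ)'|^2$. H\"older's inequality and \eqref{eq:omega} give $\E[\Sigma'']\leq C\psi_m\gamma_{n,m}$, where
\[
\gamma_{n,m}=\sup_{|R-1|\leq1/N}\int_0^\pi\omega_m(Re^{i\theta})\,\PP\big(|V(Re^{i\theta})|\leq N^{-1/4}\big)^{9/10}d\theta .
\]
We claim that $\gamma_{n,m}\leq Ck^{-11/10}$. We may assume that $k$ is large. By (F1), the interval $[n,m)$ contains at most one frozen index if $k\leq N^{3/4}$, and $O(\log^5k)$ of them in any case. So \eqref{eq:lcd}, for a single point and at scale $k$, applies to the coefficients of $w^{-n}V(w)$. With Esseen's inequality it gives, when $\arg w\notin\fM_k$,
\[
\PP(|V(w)|\leq N^{-1/4})\leq\PP(|V(w)|\leq k^{-1/4})\leq Ck^{-3/2}.
\]
When $\arg w\in\fM_k$, this probability is still $O(k^{-1/2})$, by the Kolmogorov--Rogozin inequality \cite{Ess} applied to the real or to the imaginary part. By \eqref{eq:omega}, the integral of $\omega_m$ over $\fM_k\cap[0,\pi]$ is $O(k^{-2/3})$. Thus
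\[
\gamma_{n,m}\leq Ck^{-27/20}+Ck^{-9/20-2/3}\leq Ck^{-11/10},
\]
and the covariance bound follows.

For the last assertion we take $s=0$ above, so it remains to show that $\gamma_{n,m}\to0$ for fixed $k$. By \eqref{eq:omega} we may drop the weight $\omega_m$. If $[n,m)$ contains a frozen index, it contains only one, and its term makes $|V(w)|$ tend to infinity in probability. Otherwise $w^{-n}V(w)$ converges in law to $\sum_{j<k}\xi_j'e^{ij\theta}$, where $\theta=\arg w$ and the $\xi_j'$ are independent with the original law. As this law has no atom at zero, the limit is almost surely nonzero for almost every $\theta$. Dominated convergence finishes the proof.
\end{proof}

\appendix
\section{Arithmetic properties}\label{app}

Both lemmas below are deterministic, and hold for large $N$ with $\lambda=\lfloor\log^2N\rfloor$. We write $T$ for the shift, $Ta_j=a_{j+1}$, and $b_j$ for an integer nearest to $a_j$.

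We use the following consequence of Dobrowolski's theorem \cite{Dob}: a nonzero algebraic integer of degree $d$ which is not a root of unity has a conjugate of modulus at least $1+c/d^2$. The idea of combining this theorem with a recurrence found by the pigeonhole principle is due to Konyagin \cite{Kon}; see also \cite{BV}.

\begin{lemma}\label{lem:minor}
Fix $s$, and let $z_1,\ldots,z_s$ be regular points at scale $N$. Let $a_j=\re\sum_lc_lz_l^j$ with $c_l\in\C$, and assume that $|a_j|\leq e^{4\lambda}$ for $0\leq j<N$. If
\[
\sum_{N/2\leq j<N}\|a_j\|^2\leq\lambda^6,
\]
then $\|a_j\|=|a_j|$ for all but $O(N/\lambda)$ indices $j\in[N/2,N)$.
\end{lemma}

\begin{proof}
Cut $[N/2,N)$ into blocks of length $\ell=\lfloor N/\lambda^{19}\rfloor$ and a remainder. In all but at most $\lambda^{18}$ blocks we have $\|a_j\|\leq\lambda^{-6}$ throughout. It suffices to show that $b$ vanishes on each such block. Fix one, and call its first index $j_0$.

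\emph{Step 1: a recurrence.} Let $L=\lambda^2$. Consider the $2^L$ polynomials $P$ of degree less than $L$ with coefficients in $\{0,1\}$. The vectors $(P(T)a_j)_{0\leq j<2s}$ are covered by $e^{O(\lambda)}$ cubes of side $N^{-2s}$, so two of them lie in the same cube. From now on let $P$ be the difference of the two polynomials.

The sequence $P(T)a$ satisfies a recurrence of order $2s$ whose characteristic roots have modulus at most $1+1/N$. Hence it is $O(N^{2s-1}N^{-2s})$ on $[0,N]$. After dividing $P$ by a power of $x$, we have $P(0)=\pm1$ and $P(T)a_j=O(1/N)$ on $[N/2,N)$.

The integers $P(T)b_j$ therefore vanish whenever the indices involved lie in the block. We extend $b$ from the block to an integer sequence on $\Z$ by this recurrence. Suppose that the extension is nonzero. Its minimal polynomial $Q$ is a monic integer divisor of $P$.

\emph{Step 2: the roots of $Q$.} All roots of $P$ have modulus less than $2$. Let $Q(\alpha)=0$ and $Q_\alpha(x)=Q(x)/(x-\alpha)$. Then
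\[
Q_\alpha(T)b_{j_0+j}=\beta\alpha^j,
\]
where $\beta\in\Z[\alpha]$ is nonzero by the minimality of $Q$. For $0\leq j\leq\ell/2$ the left side has modulus at most $2\cdot3^Le^{4\lambda}\leq e^{2L}$, and the same holds for all its conjugates.

Taking the norm of $\beta$ gives $|\beta|\geq e^{-2L^2}$, and so $|\alpha|\leq1+O(L^2/\ell)$. This holds for every root of $Q$. By Dobrowolski's theorem they are all roots of unity. Their degrees are at most $\lambda^2$, so their orders are at most $\lambda^3$.

\emph{Step 3: separating the frequencies.} Let $h=\lfloor N/\lambda^{23}\rfloor$, and put
\[
U(x)=\Big(\frac{1+x+\cdots+x^{h-1}}h\Big)^{\lambda^3},\qquad
G(x)=\prod_{l=1}^s\big(1-U(x/z_l)\big)\big(1-U(x/\bar z_l)\big).
\]
The degree of $G$ is less than $\ell/2$, the sum of the moduli of its coefficients is $O(1)$, and $G(T)a=0$. Hence $G(T)b_j=O(\lambda^{-6})$ on the first half of the block.

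Put $G_1=1-G$. Since the $z_l$ are regular, $|G_1|\leq(C/\lambda)^{\lambda^3}\leq e^{-\lambda^3}$ on the discs of radius $1/N$ about the roots $\alpha_0,\alpha_1,\ldots$ of $Q$, listed with multiplicity. Since $Q(T)b=0$, Newton's formula gives
\[
G_1(T)b_j=\sum_{k<\deg Q}G_1[\alpha_0,\ldots,\alpha_k]\prod_{i<k}(T-\alpha_i)\,b_j .
\]
By Cauchy's formula on the boundary of the union of these discs, each divided difference is at most $LN^Le^{-\lambda^3}$. As $L\log N=o(\lambda^3)$, we get $G_1(T)b_j=o(1)$ on the first half of the block. There the integers $b_j=G(T)b_j+G_1(T)b_j$ must vanish. The recurrence then forces $b=0$, a contradiction.
\end{proof}

The second lemma uses finite differences, as in \cite{CN}. It is the place where the set $\cE$ arises.

\begin{lemma}\label{lem:major}
There is an absolute constant $C_1$ with the following property. Let $\zeta$ be a root of unity of order $q\leq\lambda^3$, and let $\nu$ be as in \eqref{eq:nu}. Let $z=\zeta e^{i\tau}$, where $t=N|\tau|\in[N^{-5/8},2\lambda^{24}]$. Then
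\[
\sum_{0\leq j<N}\|\re(wz^j)\|^2>\lambda^6\qquad\text{whenever}\quad\lambda^{C_1}N^{-1/2}t^{-\nu}\leq|w|\leq N^6 .
\]
\end{lemma}

\begin{proof}
Suppose not, and put $a_j=\re(wz^j)$. There is a block of $\ell=\lfloor N/\lambda^{26}\rfloor$ consecutive indices, starting at some $j_0$, on which $\sum\|a_j\|^2\leq\lambda^{-20}$. Let $\Delta=T^q-1$. Since $|\Delta^8a_j|\lesssim N^{-2}$, the integers $\Delta^8b_j$ vanish whenever the indices involved lie in the block.

On each residue class modulo $q$ in the block, $b$ is therefore a polynomial of degree less than $8$, and $a-b$ is the restriction of a solution of $y^{(10)}+\tau^2y^{(8)}=0$. Rescale the block to $[0,1]$. Since $\ell|\tau|\leq1$, compactness shows that the $C^9$ norm of such a solution is at most an absolute constant times its $L^2$ norm. Since $q/\ell\to0$, the $L^2$ norm may be replaced by the quadratic mean over the residue class. Consequently, for an absolute constant $C_0$,
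\begin{equation}\label{eq:diff}
\|\re(u_kz^h)\|=\|\Delta^ka_{j_0+h}\|\leq\varepsilon_k:=\lambda^{C_0}N^{-k-1/2}\qquad(0\leq k\leq8,\ 0\leq h<q),
\end{equation}
where $u_k=wz^{j_0}(z^q-1)^k$. Note that $t/(2N)\leq|z^q-1|\leq qt/N$.

Take $C_1=C_0+31$, so that $|u_\nu|\geq\lambda^{30}\varepsilon_\nu$. Let $k$ be the largest index in $[\nu,8]$ with
\begin{equation}\label{eq:large}
|u_k|\geq\lambda^{30}\varepsilon_k .
\end{equation}
If $k<8$, maximality gives $|u_k|\lesssim N^{-k-1/2}/t$. If $k=8$, we have $|u_8|\leq|u_7|\lesssim1/N$. There are three cases.

\emph{Case 1: $q\geq3$ and $k\geq1$.} Then $|u_k|\lesssim N^{-7/8}$, so \eqref{eq:diff} gives $|\re u_k|\leq\varepsilon_k$ and $|\re(u_kz)|\leq\varepsilon_k$. As $|\im z|\geq1/q$, we get $|u_k|\leq3q\varepsilon_k$. This contradicts \eqref{eq:large}.

\emph{Case 2: $q\leq2$.} Then $k\geq2$, and $|u_k|\leq|u_{k-1}|\lesssim N^{-3/2}t^{-2}+N^{-1}\lesssim N^{-1/4}$. Hence $|\re u_{k-1}|\leq N\varepsilon_k$ and $|\re u_k|\leq\varepsilon_k$. With $v=z^q-1$ we have
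\[
\im v\,\im u_{k-1}=\re v\,\re u_{k-1}-\re u_k,\qquad|\im v|\geq|v|/2 .
\]
It follows that $|u_k|=|v||u_{k-1}|\leq(6t+2)\varepsilon_k$, which again contradicts \eqref{eq:large}.

\emph{Case 3: $k=0$.} Then $\zeta\notin\cE$, so $\zeta$ has degree at least $4$. We have $|u_0|\lesssim N^{1/8}$, and \eqref{eq:diff} provides integers $m_h$ with $|m_h-\re(u_0\zeta^h)|\leq2\varepsilon_0$. The algebraic integer $\beta=\sum_{h<q}m_h\zeta^{-h}$ satisfies $|\beta-qu_0/2|\leq2q\varepsilon_0$. Thus $\beta\neq0$ by \eqref{eq:large}, and $|\beta|\lesssim N^{1/8}$.

For $l\not\equiv\pm1\pmod q$ we have $\sum_{h<q}\re(u_0\zeta^h)\zeta^{-lh}=0$. So every embedding of $\mathbb Q(\zeta)$ other than the identity and complex conjugation sends $\beta$ to a number of modulus at most $2q\varepsilon_0\lesssim N^{-1/2}$. There are at least two such embeddings. The norm of $\beta$ is then a nonzero integer of modulus $\lesssim N^{1/4-1}$, which is impossible.
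\end{proof}

\end{document}
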